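# On Continuous and Closed-Form Selection of Stabilizing Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a stabilizing gain can be chosen as a function of the plant. The plants are the minimal, strictly proper, single-input-single-output (SISO) systems of order $n\ge3$ that some static output gain stabilizes, in continuous or discrete time. We prove that exactly $\lceil n/2\rceil$ continuous tuning rules are needed to cover them. We also prove that the degree of the algebraic equations needed to produce a stabilizing gain is exactly $\lceil n/2\rceil-1$. A finite list of formulas that always supplies such a gain exists with rational operations if and only if $n\le4$, with square roots if and only if $n\le6$, and with radicals if and only if $n\le10$. In continuous time, a single continuous rule remains impossible when controllers of order $n-3$ are allowed.

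## I. Introduction

A tuning rule takes the parameters of a plant and returns a feedback gain. Classical rules are short formulas, gain schedules are continuous functions, and a learned rule may be a neural network that proposes a few candidates. Proposing candidates is enough, since the Routh–Hurwitz test identifies the good ones. We ask how simple such rules can be if they must succeed on every plant that can be stabilized at all.

For one fixed SISO plant of order $n$, the stabilizing set is well understood. Bu, Mesbahi and Mesbahi [1] show that it has at most $\lceil n/2\rceil$ components (see also [2]), and they compute it from the zeros of a polynomial of degree $n-1$. They also point out that two components can be separated by a single gain, at which the root locus touches the imaginary axis. This suggests two questions. Does the number of components obstruct a continuous choice of gain? Is root-finding needed when only one gain is wanted?

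The closest work on the second question is that of Anderson, Bose and Jury [3], who decide stabilizability by rational operations, and of Byrnes and Anderson [4]. The latter examine rationality and solvability by radicals of pole-placing and stabilizing gains for generic multivariable systems, and the idea of applying Galois theory to stabilization is theirs. Generic stabilizability, however, requires at least as many gain entries as states.

Continuous stabilization of families of systems is studied in [5], [6]. The least number of local continuous solutions of a problem is its Schwarz genus, which Smale [7] used to study root-finding. Recent hardness results for output feedback [8]–[10] concern a growing number of gains, and the obstructions in [11] concern convex reformulation. To our knowledge, neither question has been answered for a scalar gain.

We show that the number of continuous rules needed is $\lceil n/2\rceil$ and that the algebraic degree needed is $\lceil n/2\rceil-1$. The second result yields an Abel–Ruffini theorem for proportional control: from order eleven on, no finite list of formulas in radicals suffices, even if it only has to work on a dense set of stabilizable plants. Both lower bounds come from the tangency noticed in [1]. A root locus touching the axis from the left gives the topological bound, and one touching it from the right gives the algebraic bound.

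In §II we fix notation and construct these plants. Hurwitz and Schur stabilization are treated in §III and §IV, respectively, and §V concludes.

## II. Notation and Preliminaries

Throughout, $n\ge3$ and
$$m=\lceil n/2\rceil-1,\qquad \eta=n-2m-1\in\{0,1\}.$$
A *plant* is a pair $\theta=(d,\nu)\in\mathbb R^{2n}$ of real polynomials, with $d$ monic of degree $n$ and $\deg\nu<n$. It represents the transfer function $c^\top(sI-A)^{-1}b=\nu/d$, and it is *minimal* if $d$ and $\nu$ are coprime. The characteristic polynomial of $A-kbc^\top$ is $p_k=d+k\nu$.

Let $\mathcal H(\theta)$ and $\mathcal S(\theta)$ be the sets of $k\in\mathbb R$ for which $p_k$ is Hurwitz and Schur stable, respectively. Let $\Sigma\subset\mathbb R^{2n}$ be the open set of minimal plants with $\mathcal H(\theta)\neq\emptyset$. The Hurwitz determinant of order $n-1$ of $p_k$ is denoted by $\Delta(k)$; it has degree at most $n-1$ in $k$.

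**Observation II.1** (cf. [1], [2]). *For $\theta\in\Sigma$, each component of $\mathcal H(\theta)$ is a component of $\{k:p_k(0)\Delta(k)\ne0\}$. There are at most $m+1$ of them.*

*Proof.* Both $p_k(0)$ and $\Delta(k)$ are positive on $\mathcal H$. At a boundary point of $\mathcal H$, the polynomial $p_k$ has a zero on the imaginary axis, so $p_k(0)\Delta(k)=0$ by Orlando's formula [12, Ch. XV]. The affine function $p_k(0)$ is positive on the convex hull of $\mathcal H$. Hence each closed gap between consecutive components contains at least two zeros of $\Delta$, counted with multiplicity. There are therefore at most $m$ gaps. ∎

We use the Hermite–Biehler theorem in partial fraction form. It holds in every degree $n\geq1$.

**Theorem II.2** ([12, Ch. XV]). *A real monic polynomial $E(s^2)+sO(s^2)$ of degree $n$ is Hurwitz if and only if $O$ has degree $m$, its zeros $x_1,\dots,x_m$ are simple and negative, and*
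$$\frac{E(x)}{xO(x)}=c_\infty+\frac{c_0}{x}+\sum_{j=1}^m\frac{c_j}{x-x_j}$$
*with $c_0,\dots,c_m>0$, and with $c_\infty>0$ when $n$ is even.*

Write $d=d_e(s^2)+s\,d_o(s^2)$ and $\nu=\nu_e(s^2)+s\,\nu_o(s^2)$, and put
$$E_k=d_e+k\nu_e,\qquad O_k=d_o+k\nu_o,$$
$$\phi=\nu_ed_o-d_e\nu_o,\qquad W=d_o'\nu_o-d_o\nu_o'.$$
Since $d_o$ and $\nu_o$ have degree at most $m$, we have $\deg W\le2m-2$.

**Observation II.3.** *Suppose that $O_k$ has $m$ simple negative zeros $x_j$. Let $c_j$ be the residue of $E_k/(xO_k)$ at $x_j$, and let $\ell_j$ be the Lagrange basis polynomials for these nodes. Then*
$$\phi(x_j)=c_j|x_j|\,W(x_j),\tag{1}$$
$$W(x)=\sum_{j=1}^m W(x_j)\,\ell_j(x)^2.\tag{2}$$
*If $W(x_j)\neq0$, then $\nu_o(x_j)\ne0$ and $k=-d_o(x_j)/\nu_o(x_j)$.*

*Proof.* We have $\phi=\nu_eO_k-E_k\nu_o$ and $W=O_k'\nu_o-O_k\nu_o'$. Evaluating at $x_j$ and using $E_k(x_j)=c_jx_jO_k'(x_j)$ gives (1) and the last claim. For (2), insert the partial fraction expansion of $\nu_o/O_k$ into $W=-O_k^2(\nu_o/O_k)'$. ∎

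We now build plants for which $\phi$ is a square. Given nonzero reals $\sigma_1,\dots,\sigma_m$, define the coprime polynomials
$$F(x)=\prod_{j=1}^m(x+j),\qquad G(x)=F(x)\sum_{j=1}^m\frac{\sigma_j}{x+j}.$$

**Lemma II.4.** *For each real polynomial $h$ of degree at most $m$ there is a plant $\theta(h)$, depending polynomially on the coefficients of $h$, such that*
$$O_k=F+kG,\qquad \phi=h^2,\qquad E_k(0)=\frac{k\,h(0)^2}{m!},\qquad W=\sum_{j=1}^m\sigma_j\Big(\frac{F}{x+j}\Big)^2,$$
*and $c_\infty=\eta$ for all $k$. If $h\neq0$ and all its zeros are real and negative, then $\theta(h)$ is minimal.*

*Proof.* Consider the linear map $(P,Q)\mapsto QF-PG$ on pairs of polynomials of degree at most $m$ with $P(0)=0$. If $QF=PG$, then $P$ is a constant multiple of $F$, so $P=Q=0$. By a dimension count, the map is a bijection onto the polynomials of degree at most $2m$.

Solve $QF-PG=h^2$ and set
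$$d_e=P+\eta xF,\qquad \nu_e=Q+\eta xG,\qquad d_o=F,\qquad \nu_o=G.$$
This is a plant of order $n$, and the stated identities follow directly.

Finally, $\phi(s^2)=\nu(s)F(s^2)-d(s)G(s^2)$. A common zero of $d$ and $\nu$ is therefore of the form $i\omega$ with $\omega$ real and nonzero. Taking imaginary parts gives $F(-\omega^2)=G(-\omega^2)=0$, which is impossible. ∎

## III. Selection of Hurwitz Stabilizing Feedback Gains

### A. Continuous rules

A *continuous rule* is a continuous function $\kappa$ on an open subset of $\Sigma$ such that $\kappa(\theta)\in\mathcal H(\theta)$ throughout its domain. A collection of rules *covers* a set of plants if their domains do.

**Lemma III.1.** *There are $m+1$ continuous rules that cover $\Sigma$.*

*Proof.* We use the quantiles of a probability density that is positive exactly on $\mathcal H(\theta)$. Let $\alpha(\theta,k)$ be the largest real part of a zero of $p_k$, and put
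$$g(\theta,k)=e^{-k^2}\min\{1,\max\{0,-\alpha(\theta,k)\}\},\qquad 
\Phi(\theta,k)=\frac{\int_{-\infty}^kg(\theta,y)\,dy}{\int_{-\infty}^\infty g(\theta,y)\,dy}.$$
The function $\Phi$ is continuous on $\Sigma\times\mathbb R$ and nondecreasing in $k$, with limits $0$ and $1$.

For $0<\tau<1$, let $U_\tau$ be the set of plants such that $\Phi(\theta,k)=\tau$ for some $k\in\mathcal H(\theta)$. For such a pair and every small $\delta>0$,
$$[k-\delta,k+\delta]\subset\mathcal H(\theta),\qquad \Phi(\theta,k-\delta)<\tau<\Phi(\theta,k+\delta).$$
These conditions persist under small changes of $\theta$. Thus $U_\tau$ is open, and $k$ is unique and depends continuously on $\theta\in U_\tau$.

By Observation II.1, $\Phi(\theta,\cdot)$ takes at most $m$ values in $(0,1)$ outside $\mathcal H(\theta)$, one for each gap. Hence any $m+1$ distinct levels $\tau$ give a cover. ∎

For the lower bound, let $T=\{t:0\le t_1\le\dots\le t_m\le\infty\}$, and set $t_0=0$ and $t_{m+1}=\infty$. Topologically, $T$ is a compact $m$-simplex with facets $\{t_j=t_{j+1}\}$, $0\le j\le m$.

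**Lemma III.2.** *There is a continuous map $t\mapsto\theta_t$ from $T$ to $\Sigma$ such that*
$$\mathcal H(\theta_t)=(0,\infty)\setminus\{t_1,\dots,t_m\}.$$

*Proof.* Take all $\sigma_j=1$ in Lemma II.4, so that $W>0$ on $\mathbb R$. For $k>0$, the zeros of $O_k$ are the solutions of $\sum_j(x+j)^{-1}=-1/k$. There is one solution $\xi_j(k)\in(-j-1,-j)$ for each $j<m$, and one solution $\xi_m(k)<-m$.

As $k$ increases from $0$ to $\infty$, each $\xi_j$ decreases strictly from $-j$. Its limit is a zero of $G$ if $j<m$, and $-\infty$ if $j=m$. Thus $1/\xi_j$ extends continuously to $[0,\infty]$. Put
$$h_t(x)=\prod_{j=1}^m\Big(1-\frac{x}{\xi_j(t_j)}\Big),\qquad \theta_t=\theta(h_t).$$
These plants are minimal and depend continuously on $t$.

Since $p_k(0)=k/m!$, no $k\le0$ is stabilizing. For $k>0$ we have $c_0>0$. By (1), $c_j\geq0$, with equality exactly when $h_t(\xi_j(k))=0$, that is, when $k=t_j$. Theorem II.2 completes the proof. ∎

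**Theorem III.3.** *The least number of continuous rules that cover $\Sigma$ is $\lceil n/2\rceil$. This many are already needed for the compact family $\{\theta_t\}$.*

*Proof.* Lemma III.1 gives the upper bound. Suppose that some rules cover $\{\theta_t\}$. For $0\le j\le m$, let $V_j$ be the set of $t\in T$ such that one of the rules takes a value in $(t_j,t_{j+1})$ at $\theta_t$. These sets are open and cover $T$, and $V_j$ misses the $j$th facet.

We apply the Knaster–Kuratowski–Mazurkiewicz argument. A partition of unity subordinate to $(V_j)$, read as barycentric coordinates, defines a map $T\to T$ that sends each face into itself. Such a map has degree one on the boundary and is therefore onto. A preimage $t$ of the barycenter lies in every $V_j$. At $\theta_t$, the rules take values in $m+1$ disjoint intervals, so there are at least $m+1$ rules. ∎

**Remark III.4.** A continuous map that proposes fewer than $\lceil n/2\rceil$ gains thus fails on some $\theta_t$, since each output is a rule on the open set where it stabilizes. For a continuous neural network, this holds whatever its size or training data.

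### B. Closed-form rules

Let $K=\mathbb R(\theta)$ be the field of rational functions of the $2n$ plant coefficients. Call a finite list of nonzero polynomials in $K[X]$ *complete* if, for every $\theta$ in some dense subset of $\Sigma$, one of them is defined at $\theta$ and has a zero in $\mathcal H(\theta)$. We shall determine the least possible degree of a complete list. The upper bound rests on separating the real zeros of a polynomial by equations of half its degree.

**Lemma III.5.** *Let $f$ be a real squarefree polynomial of degree $N\ge2$. There are nonzero polynomials $u,v$ of degree at most $\lfloor N/2\rfloor$, computable from $f$ by linear algebra, such that $uv$ has a zero in $[\alpha,\beta]$ whenever $\alpha<\beta$ are consecutive real zeros of $f$.*

*Proof.* For $\deg v\le\lfloor N/2\rfloor$, let $u$ be the remainder of $vf'$ modulo $f$. Requiring $\deg u\le\lfloor(N-1)/2\rfloor$ imposes $\lfloor N/2\rfloor$ homogeneous linear conditions on $\lfloor N/2\rfloor+1$ unknowns. Choose a solution $v\ne0$. Then $u\ne0$, because $f$ and $f'$ are coprime and $\deg v<N$.

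At each zero of $f$ we have $uv=v^2f'$. Since $f'(\alpha)f'(\beta)<0$, it follows that $(uv)(\alpha)\,(uv)(\beta)\le0$. ∎

For real-rooted $f$, this is a form of the interlacing that underlies divide-and-conquer root-finding with Sturm sequences; see [13].

**Algorithm 1: Selecting a gain in $\mathcal H(\theta)$.**

1. Let $f$ be the squarefree part of $\Delta$, and compute $u,v$ as in Lemma III.5. If $\deg f\le1$, take $u=v=1$.
2. Let $g=\sum_{i=0}^Dg_ik^i$ be the monic squarefree part of $p_k(0)\Delta(k)$. Put $R=2+\sum g_i^2$ and $\delta=\operatorname{disc}(g)^2/(2R)^{2D(D-1)}$, with $\delta=1$ if $D\le1$.
3. List $\pm R$ and the numbers $\gamma\pm\delta$, where $\gamma$ runs over the real zeros of $u$, $v$ and $k\mapsto p_k(0)$. Return one that passes the Routh–Hurwitz test.

**Lemma III.6.** *Algorithm 1 succeeds for every $\theta\in\Sigma$. It solves two equations of degree at most $m$, and otherwise uses only arithmetic and sign tests, whose number is bounded in terms of $n$. Moreover, there is a complete list of polynomials of degree at most $m$.*

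*Proof.* All complex zeros of $g$ have modulus less than $R$. By Observation II.1, an unbounded component of $\mathcal H$ therefore contains $R$ or $-R$.

Let $(\alpha,\beta)$ be a bounded component. Its endpoints are zeros of $g$, and the product formula for the discriminant gives
$$\operatorname{disc}(g)^2\le(\beta-\alpha)(2R)^{2D(D-1)-1}.$$
Hence $\beta-\alpha\ge2R\delta>2\delta$. Either one endpoint is a zero of $p_k(0)$, or the endpoints are consecutive real zeros of $f$. In both cases some $\gamma$ from Step 3 lies in $[\alpha,\beta]$. One of $\gamma\pm\delta$ then lies in $(\alpha,\beta)$. The degree bound holds because $\deg f\le n-1$.

For the last claim, carry out Steps 1 and 2 over $K$. Outside a hypersurface, the results specialize to valid choices for the given plant. Thus $u(X\pm\delta)$, $v(X\pm\delta)$, $d(0)+(X\pm\delta)\nu(0)$ and $X\pm R$ form a complete list. ∎

We turn to the lower bound. Since $\mathcal H(\theta)$ is open, a single plant carries no algebraic obstruction. The idea is to approach the boundary of $\Sigma$ in such a way that the stabilizing gains can accumulate only at $m$ conjugate numbers.

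Let $m\ge2$, and take $\sigma_1=-1$ and $\sigma_2=\dots=\sigma_m=2$ in Lemma II.4. Then $W(-j)$ has the sign of $\sigma_j$, and the coefficient of $x^{2m-2}$ in $W$ is $2m-3>0$.

By continuity, there is $k_*>0$ with the following properties for $0<k<k_*$. We have $O_k(0)>0$, the zeros $\xi_1(k),\dots,\xi_m(k)$ of $O_k$ are simple, negative and continuous in $k$, and $W(\xi_j(k))$ has the sign of $\sigma_j$.

Put $\rho=-F/G$. Then $\rho(\xi_1(k))=k$, so $I=\xi_1((0,k_*))$ is an open interval of negative numbers on which $W<0$ and $G\ne0$. For $z\in I^m$, define the minimal plant
$$\theta_z=\theta(h_z),\qquad h_z(x)=\prod_{l=1}^m(x-z_l).$$
Its coefficients are symmetric polynomials in $z$.

**Lemma III.7.**

*(a) Let $z\in I^m$. If plants $\theta^i$ converge to $\theta_z$ and $k^i\in\mathcal H(\theta^i)$, then a subsequence of $(k^i)$ converges to one of $\rho(z_1),\dots,\rho(z_m)$.*

*(b) There is a nonempty open set $\mathcal U\subset I^m\times\mathbb R^{2n}$ such that, for each $(z,w)\in\mathcal U$, we have $\theta_z+\varepsilon w\in\Sigma$ for all small $\varepsilon>0$.*

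*Proof.* (a) Superscripts refer to the plant $\theta^i$. For large $i$ we have $W^i(-1)<0$. By Theorem II.2 and (2), some zero $x^i$ of $O^i_{k^i}$ satisfies $W^i(x^i)<0$. By Observation II.3,
$$\phi^i(x^i)<0,\qquad k^i=-d_o^i(x^i)/\nu_o^i(x^i).$$
The polynomials $W^i$ have degree at most $2m-2$ and converge to $W$, whose coefficient of $x^{2m-2}$ is positive. Hence $(x^i)$ is bounded. Any limit point $x$ satisfies $h_z(x)^2\le0$, so $x=z_l$ for some $l$. Since $G(z_l)\ne0$, the corresponding gains tend to $\rho(z_l)$.

(b) Apply the gain $k=\rho(z_1)$ to $\theta_z$, so that $\xi_1(k)=z_1$. Then $c_0>0$, and (1) gives $c_1=0$. For $j\ge2$ we have $W(\xi_j(k))>0$, so $\xi_j(k)\notin I$, and (1) gives $c_j>0$. Cancelling the common factor $x-z_1$ of $E_k$ and $O_k$ and applying Theorem II.2, we find that $p_k$ is $s^2-z_1$ times a Hurwitz polynomial.

Write $w=(w_d,w_\nu)$, a pair of polynomials of degree less than $n$, and keep $k$ fixed. As $\varepsilon$ leaves $0$, the simple zero $\lambda=i\sqrt{|z_1|}$ moves with velocity
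$$-\frac{(w_d+kw_\nu)(\lambda)}{p_k'(\lambda)}.$$
Let $\mathcal U$ be the open set of $(z,w)$ for which this velocity has negative real part. It is nonempty, as $w=(p_k',0)$ shows. For $(z,w)\in\mathcal U$ and small $\varepsilon>0$, the gain $k$ is stabilizing and the plant remains minimal. ∎

**Example.** For $n=5$ we have $F=x^2+3x+2$, $G=x$ and $W=x^2-2$, and we may take $I=(-1,0)$. The rescaled choice $h=2(5x^2+5x+1)$ gives
$$\frac{\nu}{d}=\frac{100s^4+s^3+17s^2+2}{s^5+117s^4+3s^3+113s^2+2s}.$$
No gain stabilizes this plant, but it is marginally stable at $k=(25\pm9\sqrt5)/10$. After the substitution $s\mapsto s+\varepsilon$ it is stabilizable for every $\varepsilon>0$. As $\varepsilon\to0$, its stabilizing set shrinks to these two conjugate numbers.

Recall that a *subquotient* of a group is a quotient of one of its subgroups.

**Theorem III.8.** *In every complete list, some polynomial has an irreducible factor of degree at least $m$ whose Galois group over $K$ has the symmetric group $S_m$ as a subquotient. The least possible maximum degree of a complete list is therefore $\lceil n/2\rceil-1$.*

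*Proof.* The second statement follows from the first and Lemma III.6. The first is trivial for $m=1$, so let $m\ge2$.

After factoring and clearing denominators, we may assume that the list consists of $M_1,\dots,M_r\in\mathbb R[\theta][X]$, each irreducible over $K$. The plants in $\Sigma$ for which no $M_i$ has a stabilizing zero form a semialgebraic set with empty interior. They therefore lie in the zero set of a nonzero polynomial $Z(\theta)$.

*Step 1: passing to the boundary.* Let $L\subset\mathbb R(z,w)$ be the subfield of functions that are symmetric in $z$. The extension $\mathbb R(z,w)/L$ is Galois with group $S_m$. The substitution $\theta=\theta_z+\varepsilon w$ embeds $K$ in $L(\varepsilon)$, because $w\mapsto\theta_z+\varepsilon w$ is onto when $\varepsilon\neq0$. We can thus write
$$M_i(\theta_z+\varepsilon w;X)=\varepsilon^{e_i}\big(\overline M_i(z,w;X)+\varepsilon\widetilde M_i(z,w,\varepsilon;X)\big),$$
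where $\overline M_i$ and $\widetilde M_i$ are polynomials and $0\ne\overline M_i\in L[X]$. Shrink the open set $\mathcal U$ so that $Z(\theta_z+\varepsilon w)$ is a nonzero polynomial in $\varepsilon$ for every $(z,w)\in\mathcal U$.

Fix $(z,w)\in\mathcal U$. For every small $\varepsilon>0$, some $M_i$ has a zero in $\mathcal H(\theta_z+\varepsilon w)$. One index $i$ occurs along a sequence $\varepsilon\to0$, and Lemma III.7(a) then gives $\overline M_i(z,w;\rho(z_l))=0$ for some $l$.

The rational function $\prod_{i,l}\overline M_i(z,w;\rho(z_l))$ therefore vanishes on $\mathcal U$, so one of its factors vanishes identically. Fix the corresponding $i$.

The elements $\rho(z_1),\dots,\rho(z_m)$ of $\mathbb R(z,w)$ are distinct, and $S_m$ permutes them transitively and faithfully. They are consequently all zeros of $\overline M_i$, and they generate $\mathbb R(z,w)$ over $L$. In particular, $\deg M_i\ge\deg\overline M_i\ge m$.

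*Step 2: the Galois group.* Let $\Lambda$ be the splitting field of $M_i$ over $L(\varepsilon)$. Its Galois group is a subgroup of the Galois group of $M_i$ over $K$. Extend the $\varepsilon$-adic valuation to $\Lambda$, and let $\overline\Lambda$ be the residue field. Since $L$ has characteristic zero, $\overline\Lambda/L$ is Galois, and its group is a quotient of the decomposition subgroup of $\operatorname{Gal}(\Lambda/L(\varepsilon))$ [14, Ch. I, §7].

Write $\varepsilon^{-e_i}M_i=a\prod_j(a_jX-b_j)$ over $\Lambda$, where $a_j,b_j$ lie in the valuation ring and one of each pair is a unit. By Gauss's lemma, $a$ is a unit. Reducing this identity shows that $\overline M_i$ splits over $\overline\Lambda$. Hence $\overline\Lambda$ contains a copy of $\mathbb R(z,w)$ over $L$, and $S_m$ is a quotient of $\operatorname{Gal}(\overline\Lambda/L)$. ∎

A *formula in radicals* is a finite expression built from the plant coefficients and real constants by arithmetic and extraction of roots. Complex intermediate values and all branches are allowed. A list of formulas *serves* $\theta$ if some value of one of them lies in $\mathcal H(\theta)$. Any procedure with a bounded number of such operations and sign tests yields a finite list, with one formula for each path through the procedure.

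**Corollary III.9.** *A finite list of formulas serving every plant in $\Sigma$ exists*

- *with arithmetic alone, if and only if $n\le4$;*
- *with arithmetic and square roots, if and only if $n\le6$;*
- *with arithmetic and arbitrary radicals, if and only if $n\le10$.*

*Beyond these thresholds, no such list serves a dense subset of $\Sigma$.*

*Proof.* The three conditions say that $m\le1$, $m\le2$ and $m\le4$. Existence follows from Lemma III.6 and the classical formulas for equations of degree at most four.

Conversely, we attach to each formula a monic $M\in K[X]$ whose zeros include all values of the formula, for $\theta$ outside a hypersurface. Constants and coefficients have linear $M$. Suppose that two formulas have polynomials $M$ and $M^*$, with zeros $\alpha_i$ and $\beta_j$. For their sum, their product, a reciprocal and a $q$th root, use respectively
$$\prod_{i,j}(X-\alpha_i-\beta_j),\qquad \prod_{i,j}(X-\alpha_i\beta_j),\qquad \prod_{\alpha_i\ne0}(X-\alpha_i^{-1}),\qquad M(X^q).$$
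In the three cases of the corollary, the resulting Galois groups are trivial, $2$-groups and solvable, respectively. Each property passes to subquotients. By Theorem III.8, $S_m$ must have the same property, which forces $m\le1$, $m\le2$ or $m\le4$. ∎

**Remark III.10.** Finitely many constant gains serve any compact subset of $\Sigma$. The algebraic obstruction thus concerns plants with small stability margins, whereas the topological one already occurs on a compact family.

### C. Dynamic controllers

A controller of order $q$ is a pair $(x,y)$ of real polynomials, with $x$ monic of degree $q$ and $\deg y\le q$. It stabilizes $\theta$ if $xd+y\nu$ is Hurwitz. For $q=n-1$, solving $xd+y\nu=(s+1)^{2n-1}$ gives one rational, continuous rule for all minimal plants. Nearly this order is needed for continuity, even on plants that a static gain stabilizes.

**Proposition III.11.** *There is a path in $\Sigma$ along which stabilizing controllers of any fixed order $q\le n-3$ cannot be chosen continuously.*

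*Proof.* Multiplying $x$ and $y$ by a power of $s+1$, we may assume that $q=n-3$. Let $(\alpha,\beta)$ run over the segment $\alpha,\beta\ge0$, $\alpha+\beta=2^{-n-2}$, and put
$$d=(s+\alpha)^n,\qquad \nu=(1+\beta s)^n-\beta^nd.$$
These plants are minimal. The gain $0$ stabilizes when $\alpha>0$, and the gain $\beta^{-n}$ stabilizes when $\beta>0$.

A stabilizing controller produces a monic Hurwitz polynomial
$$\sum_{j=0}^{2n-3}a_js^j=P\,(s+\alpha)^n+Q\,(1+\beta s)^n,\qquad \deg P,\ \deg Q\le n-3.$$
Let $\|\cdot\|$ denote the largest absolute value of a coefficient. Each $a_j$ differs from the corresponding coefficient of $s^nP+Q$ by at most
$$e=2^n(\alpha\|P\|+\beta\|Q\|).$$
In particular, $0<a_{n-2}\le e$ and $0<a_{n-1}\le e$.

The Hurwitz matrix of a stable polynomial is totally nonnegative [15]. Its $2\times2$ minors show that the ratios $r_j=a_{j+2}/a_j$ are nonincreasing in $j$. Put $J=r_{n-3}r_{n-2}$.

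- If $J\le1$, then $r_j\le1$ for $j\ge n-2$. Hence $a_j\le e$ for $j\ge n$, and $\|P\|\le2e$.
- If $J\ge1$, then $r_j\ge1$ for $j\le n-3$. Hence $a_j\le e$ for $j\le n-3$, and $\|Q\|\le2e$.

If $J=1$, these bounds give $e\le2^{n+1}(\alpha+\beta)e=e/2$, which is impossible. The same contradiction arises if $\beta=0$ and $J\le1$, or if $\alpha=0$ and $J\ge1$. So $J>1$ at one end of the path, $J<1$ at the other, and $J$ never equals $1$. The controller cannot be continuous. ∎

## IV. Selection of Schur Stabilizing Feedback Gains

As noted in [1], the bilinear transform does not identify $\mathcal H$ and $\mathcal S$ for the same plant. It does identify them if the plant and the gain are transformed together.

For $\deg p\le n$, put
$$(Cp)(s)=(s-1)^n\,p\Big(\frac{s+1}{s-1}\Big).$$
Then $C^2p=2^np$, and the coefficient of $s^n$ in $Cp$ is $p(1)$. Moreover, $p$ is Hurwitz of degree $n$ if and only if $Cp$ is Schur of degree $n$.

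For a minimal plant, the numbers $d_1=d(1)$ and $\nu_1=\nu(1)$ are not both zero. Define the real plant $\Psi(\theta)=(\tilde d,\tilde\nu)$ by
$$\tilde d+i\tilde\nu=\frac{C(d+i\nu)}{d_1+i\nu_1}.$$

**Lemma IV.1.** *The map $\Psi$ is a continuous, rational involution of the set of minimal plants. The map*
$$k\mapsto\tilde k=\frac{kd_1-\nu_1}{d_1+k\nu_1}$$
*is a homeomorphism from $\mathcal H(\theta)$ onto $\mathcal S(\Psi(\theta))$.*

*Proof.* The polynomial $\tilde d+i\tilde\nu$ is monic of degree $n$, so $\Psi(\theta)$ is a plant. The polynomials $\tilde d,\tilde\nu$ span the same space as $Cd,C\nu$. These have no common zero, because $d,\nu$ are coprime and $(Cd)(1)=2^n$. The identity $C^2p=2^np$ shows that $\Psi$ is an involution.

For every real $\tilde k$,
$$\tilde d+\tilde k\tilde\nu=\frac{C\big((d_1-\tilde k\nu_1)\,d+(\nu_1+\tilde kd_1)\,\nu\big)}{d_1^2+\nu_1^2}.$$
If $k\in\mathcal H(\theta)$, then $d_1+k\nu_1=p_k(1)\ne0$. With $\tilde k$ as in the statement, the right side equals $Cp_k/p_k(1)$, which is Schur.

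Conversely, if the left side is Schur, then the argument of $C$ is Hurwitz of degree $n$. Hence $d_1-\tilde k\nu_1\neq0$, and $k=(\nu_1+\tilde kd_1)/(d_1-\tilde k\nu_1)$ lies in $\mathcal H(\theta)$. The two maps are inverse to each other. ∎

**Theorem IV.2.** *Theorems III.3 and III.8 and Corollary III.9 hold for minimal Schur stabilizable plants, with $\mathcal S$ in place of $\mathcal H$ and $\Psi(\theta_t)$ in place of $\theta_t$.*

*Proof.* Lemma IV.1 carries continuous rules and formulas from either setting to the other, and it preserves dense sets of plants. Algebraically, it consists of an automorphism of $K$ and an invertible fractional linear change of $X$ over $K$. These preserve the degrees and Galois groups of irreducible polynomials of degree at least two. ∎

## V. Conclusion

For minimal SISO plants, the bound $\lceil n/2\rceil$ on the number of stabilizing intervals also measures the difficulty of choosing one gain. It equals the number of continuous rules required, and it exceeds by one the degree of the equations that must be solved. Formulas in radicals cease to exist at order eleven.

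We have not settled whether controllers of order $n-2$ admit a single continuous rule on $\Sigma$. It would also be of interest to determine the number of rules and the algebraic degree for each intermediate controller order, and for plants with several outputs.
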